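# THE SUBMODULAR MEASURES OF INTERACTION IN A COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A division of the variables of a positive definite covariance matrix into two classes may be judged in many ways by the non-zero canonical correlations $\rho_1\ge\dots\ge\rho_r$ between the classes. The information-theoretic interaction $R=-\frac12\sum\ln(1-\rho_j^2)$ is a submodular function of the class, and therefore a classification that minimizes it can be found efficiently. We ask which other functions of the canonical correlations are submodular for every real covariance matrix.

In chapter 1 we introduce $J_\kappa=\frac12\sum\ln(1+\kappa\rho_j^2)$, a finite-precision form of van Emden's index for the performance of Jacobi's block iteration. In chapter 2 we show that a function of the non-zero canonical correlations, vanishing when there are none, is always submodular if and only if it is a non-negative combination of the rank $r$ and a mixture of the quantities $R+J_\kappa$, $\kappa\ge0$. Neither continuity nor additivity is assumed.

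In chapter 3 we consider measures $\sum\varphi(\rho_j)$, where $\varphi$ is continuous and non-decreasing and $\varphi(0)=0$, and the problem of completing a classification in which some variables have been placed in advance. If the measure has the above form, polynomially many evaluations of it yield the best completion. Otherwise it is NP-hard to come within a certain factor greater than 1 of the best.

## 1. MEASURES OF INTERACTION

### 1.1. INTRODUCTION

In his tract on complexity, van Emden [9] argues that a classification should be judged by its purpose. His test case is a system of linear equations with a covariance matrix of coefficients, solved by Jacobi's iteration on two classes of unknowns. Three figures of merit arise there: the interaction $R$, the convergence factor $\rho_1$, and the information $\Delta I$ gained in a cycle. All three are functions of the canonical correlations. Elsewhere in the tract he replaces the logarithm in the complexity of a matrix by a more convenient convex function. One is thus led to ask how much freedom there is in the choice of a measure of interaction.

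The property of $R$ that one would least like to lose is submodularity. It comes from the fact that conditioning does not increase entropy [9, theorem 1.2], which is also the source of the monotonicity of the interactions of successive orders [9, theorem 2.1]. It has since turned out to make the search for a best division into two classes tractable (Queyranne [15]; see also Narasimhan, Jojic, and Bilmes [13]). We shall determine all measures that have it.

Some other submodular measures are known. One is the rank of the off-diagonal block (Oum and Seymour [14]). Another is the entanglement entropy of the ground state of coupled oscillators (Srednicki [17]), which is submodular by the theorem of Lieb and Ruskai [12]. In that setting $R$ is the Rényi entropy of order 2, studied by Adesso, Girolami, and Serafini [1]. Camilo, Landi, and Eliëns [6] examined the other Rényi orders numerically. These works concern particular functions, and we know of no earlier description of the whole class.

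The closest general results concern the eigenvalues of a principal submatrix $A_S$. Audenaert, Hiai, and Petz [3] and Friedland and Gaubert [10] proved that $\operatorname{tr}f(A_S)$ is submodular if the derivative of $f$ is operator decreasing. Lewin and Sabin [11] proved a converse for the associated relative entropy, and Bilmes, Bhatt, and Das [5] state the corresponding equivalence for spectral functions of a data set. We take from these authors the idea of joining a determinantal inequality to Löwner's theorem. Their criterion does not answer our question, because canonical correlations depend on submatrices of both a matrix and its inverse. We shall find that a second condition of Löwner's type appears, and that the two together leave only a mixture over a bounded interval.

### 1.2. CANONICAL CORRELATIONS AND JACOBI'S ITERATION

A *system* is a real positive definite matrix $V$, regarded as the covariance matrix of normal variables indexed by $N=\{1,\dots,n\}$. A prime denotes transposition, and $V_S$ is the principal submatrix on $S\subset N$. With $S$ we associate the list $\rho_1\ge\dots\ge\rho_r$ of non-zero canonical correlations between the variables in $S$ and the others. They are less than 1. The list is the same for $S$ and its complement, and it is empty for $S=\emptyset$ and $S=N$.

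A *measure of interaction* is any real function $\Phi$ of finite unordered lists of numbers in $(0,1)$ that vanishes on the empty list. We write $\Phi_V(S)$ for its value on the list of $S$. Thus we require only that a measure vanish for independent classes, and that it be unaffected by an invertible linear transformation within a class or by the addition of an unrelated variable. The measure is *submodular* if

$$\Phi_V(S)+\Phi_V(T)\ \ge\ \Phi_V(S\cap T)+\Phi_V(S\cup T)\tag{1.1}$$

for every system $V$ and all $S,T\subset N$.

Let $D$ be the block diagonal part of $V$ for the two classes. A cycle of Jacobi's iteration multiplies the error vector $e$ by $G=I-D^{-1}V$, whose non-zero eigenvalues are $\pm\rho_j$. For $\kappa\ge0$ we define

$$R=-\tfrac12\sum_j\ln(1-\rho_j^2),\qquad J_\kappa=\tfrac12\sum_j\ln(1+\kappa\rho_j^2).$$

Suppose that $e$ is normal with covariance matrix $D^{-1}$, and that $Ge$ is observed with independent normal noise of covariance matrix $D^{-1}/\kappa$. The observation then contains the amount $\frac12\ln\det(I+\kappa G^2)=2J_\kappa$ of information about $e$. So $J_\kappa$ measures how much of the error survives a cycle at precision $\kappa$. Van Emden's index is the limiting case:

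$$\Delta I=-2\ln(\rho_1^2\cdots\rho_r^2)=\lim_{\kappa\to\infty}\,(2r\ln\kappa-4J_\kappa).$$

**LEMMA 1.1**

Let $U=V^{-1}$. The eigenvalues of $V_SU_S$ are the numbers $w_j=1/(1-\rho_j^2)$, $j=1,\dots,r$, and the remaining ones equal 1.

PROOF. Index the blocks of $S$ and its complement by 1 and 2. Then $(U_S)^{-1}=V_{11}-V_{12}V_{22}^{-1}V_{21}$, so that $(V_SU_S)^{-1}=I-V_{12}V_{22}^{-1}V_{21}V_{11}^{-1}$. The non-zero eigenvalues of the last product are the $\rho_j^2$. ∎

## 2. DETERMINATION OF THE SUBMODULAR MEASURES

### 2.1. A DOUBLED SYSTEM

We first show that the sum of $R$ and $J_\kappa$ is again an ordinary interaction, in a system with twice as many variables. We use the classical inequality of Koteljanskii: for positive definite $M$, the function $S\mapsto\ln\det M_S$ is submodular (see [10]).

**THEOREM 2.1**

The measures $R+J_\kappa$, $\kappa\ge0$, and $r$ are submodular.

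PROOF. Put $t^2=\kappa/(1+\kappa)$ and

$$M=\begin{pmatrix}V&tI\\ tI&V^{-1}\end{pmatrix}.$$

The Schur complement of $V$ is $(1-t^2)V^{-1}$, so $M$ is positive definite. Let $\tilde S$ consist of the indices $i$ and $n+i$ for $i\in S$. We have

$$\frac{w_j-t^2}{1-t^2}=\frac{1+\kappa\rho_j^2}{1-\rho_j^2}.\tag{2.1}$$

Since $\det M_{\tilde S}=\det(V_SU_S-t^2I)$, lemma 1.1 gives

$$\tfrac12\ln\det M_{\tilde S}=(R+J_\kappa)_V(S)+\tfrac12|S|\ln(1-t^2).\tag{2.2}$$

The left side is submodular in $S$, and the last term satisfies (1.1) with equality. Finally, $r$ is the limit of $2(R+J_\kappa)/\ln\kappa$ as $\kappa\to\infty$. ∎

Adding (2.2) for $S$ and its complement and subtracting it for $N$, we also find

$$R_M(\tilde S)=2\,(R+J_\kappa)_V(S).\tag{2.3}$$

### 2.2. ADDITIVITY AND CONTINUITY AS CONSEQUENCES OF SUBMODULARITY

In this section and the next, $\Phi$ is an arbitrary submodular measure.

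**LEMMA 2.1**

There is a function $f\ge0$ on $(1,\infty)$ such that $\Phi=\sum_{j=1}^r f(w_j)$.

PROOF. Every list occurs in a direct sum of systems of order 2. Taking for $T$ the complement of $S$ in (1.1) shows that $\Phi\ge0$.

Let $T_1$ and $T_2$ be classes with lists $L_1$ and $L_2$ in two systems with disjoint index sets $N_1$ and $N_2$, and form the direct sum. There $T_1\cup T_2$ has the combined list $L_1L_2$, the class $N_1$ has the empty list, and $N_1\cup T_2$ has the list $L_2$. Applied to $T_1$ and $T_2$, inequality (1.1) gives $\Phi(L_1)+\Phi(L_2)\ge\Phi(L_1L_2)$. Applied to $N_1$ and $T_1\cup T_2$, it gives the reverse inequality. Hence $\Phi$ is the sum of its values on lists of one element. ∎

By lemma 1.1, the measure depends on submatrices of $V$ and of $V^{-1}$. These may be prescribed almost independently. Call a pair $\Pi=(A,B)$ of positive definite matrices of the same order *admissible* if all eigenvalues of $AB$ exceed 1. This is equivalent to $A-B^{-1}>0$, and also to

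$$\begin{pmatrix}A&I\\ I&B\end{pmatrix}>0.$$

The last form shows that each $(A_S,B_S)$ is admissible too. Let $F(\Pi)$ be the sum of the values of $f$ at the eigenvalues of $AB$. It is symmetric in $A$ and $B$.

**LEMMA 2.2**

For an admissible pair, $S\mapsto F(A_S,B_S)$ is submodular.

PROOF. Let $C=(A-B^{-1})^{1/2}$ and

$$V=\begin{pmatrix}A&C\\ C&I\end{pmatrix}.$$

The Schur complement $A-C^2$ equals $B^{-1}$. Therefore $V$ is a system, and the leading block of $V^{-1}$ is $B$. For $S$ contained in the indices of that block, lemma 1.1 gives $\Phi_V(S)=F(A_S,B_S)$. ∎

**LEMMA 2.3**

The function $f$ is continuous, concave, and non-decreasing. Its right derivative $h$ tends to 0 at infinity.

PROOF. Put $g(z)=f(z^2)$. For $z-|b|>1$, apply lemma 2.2 to the two single indices of

$$A=B=\begin{pmatrix}z&b\\ b&z\end{pmatrix}.$$

This gives $2g(z)\ge g(z+b)+g(z-b)$. A midpoint concave function that is bounded below on an open interval is continuous and concave (Bernstein and Doetsch [4]). Being non-negative on a half-line, $g$ is also non-decreasing, and it grows at most linearly. Hence $f(w)=g(\sqrt w)$ is concave, non-decreasing, and $O(\sqrt w)$ at infinity. The statement about $h$ follows. ∎

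### 2.3. TWO CONDITIONS OF LÖWNER'S TYPE

An *increment* $\delta$ is an operation that adds a matrix $bb'$ to one of the two members of a pair. Increments commute and preserve admissibility. We show that an increment can be undone, in the limit, by adjoining a variable. Submodularity then becomes a statement about increments.

**LEMMA 2.4**

For an admissible pair $\Pi$ and any increments $\delta_1,\delta_2$,

$$F(\delta_1\delta_2\Pi)-F(\delta_1\Pi)\ \le\ F(\delta_2\Pi)-F(\Pi).\tag{2.4}$$

PROOF. Suppose that $\delta$ adds $bb'$ to the first member of $\Pi=(A,B)$. For $z>0$ define a pair with one more index:

$$E_z\Pi=\left(\begin{pmatrix}A+bb'&\sqrt z\,b\\ \sqrt z\,b'&z\end{pmatrix},\ \begin{pmatrix}B&0\\0&1\end{pmatrix}\right).$$

For an increment of the second member, exchange the roles of the members. Deleting the new index from $E_z\Pi$ leaves $\delta\Pi$. We claim that $E_z\Pi$ is admissible for large $z$ and that

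$$F(E_z\Pi)-f(z)\to F(\Pi)\qquad(z\to\infty).\tag{2.5}$$

Put $K=B^{1/2}AB^{1/2}$ and $c=B^{1/2}b$. The product of the members of $E_z\Pi$ is similar to

$$K_z=L\begin{pmatrix}K&0\\0&z\end{pmatrix}L',\qquad L=\begin{pmatrix}I&c/\sqrt z\\0&1\end{pmatrix}.$$

Since $L\to I$, we have $K_z^{-1}\to K^{-1}\oplus0$. Thus all eigenvalues of $K_z$ but one tend to those of $K$. By the trace, the remaining one is $z+c'c+o(1)$. Lemma 2.3 now gives the claim.

Let $E^1_z$ and $E^2_y$ belong to $\delta_1$ and $\delta_2$, their vectors being extended by zeros where necessary. The pair $E^1_zE^2_y\Pi$ is admissible if first $y$ and then $z$ is taken large. Deleting from it the index adjoined by $E^1_z$ leaves $E^2_y\delta_1\Pi$. Deleting the other new index leaves $E^1_z\delta_2\Pi$, and deleting both leaves $\delta_1\delta_2\Pi$. By lemma 2.2,

$$F(E^1_zE^2_y\Pi)+F(\delta_1\delta_2\Pi)\le F(E^2_y\delta_1\Pi)+F(E^1_z\delta_2\Pi).$$

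Subtract $f(z)$ from both sides and let $z\to\infty$. Then subtract $f(y)$ and let $y\to\infty$. By (2.5) the result is (2.4). ∎

Call a function $q$ on $(1,\infty)$ *operator decreasing* if $I<A_1\le A_2$ implies $q(A_2)\le q(A_1)$ for real symmetric matrices of every order. The same then holds for Hermitian matrices, by their real representation of twice the order.

**LEMMA 2.5**

Both $h(w)$ and $wh(w)$ are operator decreasing.

PROOF. Let $I<A_1\le A_2$. The difference $A_2-A_1$ is a sum of matrices $bb'$, so repeated use of (2.4) gives, for every increment $\delta$,

$$F(\delta(A_2,I))-F(A_2,I)\le F(\delta(A_1,I))-F(A_1,I).\tag{2.6}$$

For symmetric $A>I$ and a vector $c$ we have, as $\varepsilon\downarrow0$,

$$\operatorname{tr}f(A+\varepsilon cc')=\operatorname{tr}f(A)+\varepsilon\,c'h(A)c+o(\varepsilon).\tag{2.7}$$

Indeed, no eigenvalue decreases. Of those that start at an eigenvalue with spectral projection $P$, one increases by $\varepsilon c'Pc+o(\varepsilon)$ and the others by $o(\varepsilon)$. Only right derivatives of $f$ are therefore needed.

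First let $\delta$ add $\varepsilon bb'$ to the first member. Then (2.6) and (2.7) give $b'h(A_2)b\le b'h(A_1)b$.

Next let $\delta$ add $\varepsilon bb'$ to the second member. The matrix $A(I+\varepsilon bb')$ is similar to $A+\varepsilon cc'$ with $c=A^{1/2}b$, and we obtain $b'A_2h(A_2)b\le b'A_1h(A_1)b$. ∎

The first condition is the one familiar from principal submatrices [3, 10]. The second has no counterpart there. For instance, $f(w)=\sqrt w-1$ satisfies lemma 2.3 and the first condition, but not the second.

We shall use Löwner's theorem in the following form (see Donoghue [8]). A non-negative operator decreasing function $q$ on $(1,\infty)$ has a unique representation

$$q(w)=q(\infty)+\int_{(-\infty,1]}\frac{d\nu(\tau)}{w-\tau},\tag{2.8}$$

where $\nu$ is a positive measure with $\int d\nu(\tau)/(2-\tau)<\infty$. Continuity need not be assumed. The right side is analytic off $(-\infty,1]$, and its imaginary part is non-positive in the upper half-plane.

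**THEOREM 2.2**

A measure of interaction $\Phi$ is submodular if and only if

$$\Phi=a\,r+\int_{[0,\infty)}(R+J_\kappa)\,d\mu(\kappa),\tag{2.9}$$

where $a\ge0$ and $\mu$ is a positive measure with $\int\ln(2+\kappa)\,d\mu(\kappa)<\infty$. The number $a$ and the measure $\mu$ are unique.

PROOF. The condition on $\mu$ is equivalent to the finiteness of the integral for a non-empty list. Sufficiency is then theorem 2.1.

Let $\Phi$ be submodular. By lemmas 2.3 and 2.5, $h$ has a representation (2.8) with $h(\infty)=0$. Let $\nu$ be its measure. The function $wh(w)$ has such a representation as well, so its analytic continuation has non-positive imaginary part in the upper half-plane. For $w=x+iy$ with $y>0$ this says that

$$\int\frac{\tau y}{(x-\tau)^2+y^2}\,d\nu(\tau)\ \ge\ 0 .$$

Multiply by a continuous function $\chi(x)\ge0$ with compact support in $(-\infty,0)$, integrate over $x$, and let $y\downarrow0$. The tail in $\tau$ is dominated by a multiple of $1/(2-\tau)$, so we obtain $\int\tau\chi(\tau)\,d\nu(\tau)\ge0$. Hence $\nu$ vanishes on $(-\infty,0)$, and it is a finite measure on $[0,1]$.

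The limit $a=f(1+)$ exists and is non-negative. Integration of $h$ gives

$$f(w)=a+\int_{[0,1]}\ln\frac{w-\tau}{1-\tau}\,d\nu(\tau).$$

Because $f$ is finite, $\nu$ has no mass at 1. Substitute $\tau=\kappa/(1+\kappa)$, and let $\mu$ be twice the image of $\nu$. Then (2.1) and lemma 2.1 give (2.9). The steps can be reversed, so uniqueness follows from that in (2.8). ∎

### 2.4. SOME CONSEQUENCES

Put $c_1=\mu([0,\infty))$ and $c_2=a+\frac12\int\ln(1+\kappa)\,d\mu(\kappa)$. Since $0\le J_\kappa\le\frac12r\ln(1+\kappa)$, every submodular measure satisfies

$$c_1R\ \le\ \Phi\ \le\ c_1R+c_2\,r .\tag{2.10}$$

Thus it is a multiple of van Emden's interaction, apart from a bounded amount for each canonical correlation. If it is bounded on lists of one element, then $\mu=0$ and it is a multiple of the rank.

This decides the question for the four classical criteria of multivariate analysis.

- Wilks' criterion, taken logarithmically, is $R$ and is submodular.
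- Pillai's trace $\sum\rho_j^2$ is not, because its terms are bounded without being constant.
- The Lawley–Hotelling trace $\sum\rho_j^2/(1-\rho_j^2)$ is not, because it violates (2.10).
- Roy's root $\rho_1^2$, like the convergence factor $\rho_1$, is not, because it violates lemma 2.1.

The performance of the iteration can enter a submodular measure only together with enough interaction. For $\kappa>0$, the measure $cR+J_\kappa$ is submodular if and only if $c\ge1$. For if it were submodular with $c<1$, adding $(1-c)R$ would give a second representation (2.9) of $R+J_\kappa$.

The single inequality (1.1) also brings with it all other linear inequalities that hold for the interaction.

**THEOREM 2.3**

Let real numbers $c_T$, $T\subset\{1,\dots,k\}$, be such that

$$\sum_T c_T\,R_V\Big(\bigcup_{i\in T}N_i\Big)\ \ge\ 0$$

for every system $V$ and every partition of its indices into groups $N_1,\dots,N_k$. Then the same holds with any submodular measure in place of $R$.

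PROOF. Apply the hypothesis to the doubled system $M$ and the groups $\tilde N_i$. By (2.3) the inequality holds for each $R+J_\kappa$. It holds for $r$ by passage to the limit, and for (2.9) by integration. ∎

## 3. THE DIFFICULTY OF FINDING A BEST CLASSIFICATION

### 3.1. COMPLETION OF A CLASSIFICATION

Submodularity might be no more than a convenient sufficient condition for the existence of a good algorithm. We now show that, for a natural problem and a wide class of measures, it is also necessary unless P = NP.

Let $\Phi=\sum\varphi(\rho_j)$, where $\varphi$ is a fixed continuous non-decreasing function on $[0,1)$ with $\varphi(0)=0$. In the *completion problem* we are given a rational system $V$ and disjoint sets $P,Q\subset N$ of variables already placed in the first and the second class. It is required to minimize $\Phi_V(S)$ over $P\subset S\subset N\setminus Q$.

We shall use the following result (Alimonti and Kann [2]). There is a $\theta_0>0$ such that it is NP-hard to find, in a graph with all degrees at most 3, a cut with at least $1-\theta_0$ times the maximum number of edges. Turning a violation of submodularity into an edge of a maximum cut problem is a standard step (Cohen, Cooper, Jeavons, and Krokhin [7]). The particular difficulty here is that different edges cannot share a variable without disturbing each other's canonical correlations. We shall give each edge its own variables and tie these together by a linear transformation.

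**THEOREM 3.1**

Let $\Phi$ be as above.

a) If $\Phi$ has the form (2.9), the completion problem can be solved with polynomially many evaluations of $\Phi_V$, arithmetic operations, and comparisons.

b) Otherwise there is a $\theta>0$ such that it is NP-hard to find a completion whose value is at most $1+\theta$ times the minimum. This holds even for matrices of bounded condition number, with a bounded number of non-zero elements in each row, taken from a fixed finite set.

PROOF. Part a) is the minimization of the submodular function $T\mapsto\Phi_V(P\cup T)$ over the subsets of $N\setminus(P\cup Q)$, for which see Schrijver [16]. We prove b) in four steps. All constants will depend on $\varphi$ only.

*The system for an edge.* By theorem 2.2 there is a system $W$ with classes $S,T$ that violate (1.1). Because $\Phi_W$ is continuous in $W$, we may take $W$ rational. Put $Z=S\cap T$, $X=S\setminus T$, and $Y=T\setminus S$, and let $O$ be the set of remaining indices. Then

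$$\alpha=\Phi_W(Z)+\Phi_W(Z\cup X\cup Y)\ >\ \beta=\Phi_W(Z\cup X)+\Phi_W(Z\cup Y)\ \ge\ 0 .$$

Take two independent copies of $W$. In the first, place $Z$ in $P$ and $O$ in $Q$. In the second, place $Z$ in $Q$ and $O$ in $P$. Suppose that both copies of $X$ go into one class and both copies of $Y$ go into one class. The total value is then $\alpha$ if these classes are the same, and $\beta$ if they differ.

*The system for a graph.* Let a graph be given with $m$ edges and all degrees between 1 and 3. For each edge take an independent copy of the above pair of systems. Let one end of the edge own the copies of $X$, and the other end the copies of $Y$. By adding independent variables of unit variance, we arrange that each vertex owns the same constant number $d$ of variables.

Choose $c>0$ at least as large as the value of $\varphi$ at every canonical correlation of every class of $W$. Let $\psi=\min(\varphi,c)$, extended continuously to $[0,1]$. As $\varphi$ is not identically zero, $\psi(1)>0$. Choose an integer $s$ with

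$$s\,\psi(1)\ge3\alpha.\tag{3.1}$$

Give each vertex $2s$ further independent variables of unit variance, called *spare*. Arrange its $\ell=2s+d$ variables as $y_1,\dots,y_\ell$, with the first $s$ and the last $s$ spare. For a rational $\varepsilon>0$, to be fixed below, replace them by

$$x_i=\sum_{k=1}^{\ell}(\varepsilon i)^{k-1}y_k,\qquad i=1,\dots,\ell.\tag{3.2}$$

This transformation is invertible. Let $V$ be the covariance matrix of all variables $x_i$ and the variables in $P\cup Q$. Its order is $O(m)$. For fixed $\varepsilon$ it has the boundedness properties stated in b).

For an assignment $\sigma$ of the vertices to the two classes, let $\operatorname{cut}(\sigma)$ be the number of edges between the classes, and put

$$\gamma(\sigma)=\alpha m-(\alpha-\beta)\operatorname{cut}(\sigma).$$

If all variables of each vertex are placed according to $\sigma$, the transformation (3.2) does not change the spaces spanned by the classes. This completion therefore has value exactly $\gamma(\sigma)$.

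*An arbitrary completion.* Let $S$ be any completion. Consider $p$ of the variables $x_i$ of one vertex. The Vandermonde matrix formed from the first $p$ powers $i^0,\dots,i^{p-1}$ of their indices is invertible. Their span consequently has a basis

$$y_k+\sum_{j>p}c_{kj}\,\varepsilon^{\,j-k}y_j,\qquad k=1,\dots,p,\tag{3.3}$$

where the $c_{kj}$ are bounded in terms of $\ell$.

Let $\mathcal X$ and $\mathcal Y$ be the spaces spanned by the two classes, with covariance as inner product. Obtain $\mathcal X_0$ and $\mathcal Y_0$ from them by replacing, at each vertex, the $p$ variables that a class contains by $y_1,\dots,y_p$.

By (3.3), $\mathcal X$ is the image of $\mathcal X_0$ under $I+E$. In the coordinates of the original variables, $E$ is block diagonal with blocks of norm $O(\varepsilon)$. The covariance matrix of the original variables is block diagonal with blocks $W$ and 1, so $\|E\|=O(\varepsilon)$ also in the covariance norm, uniformly in the graph and in $S$. Hence the orthogonal projections on $\mathcal X$ and $\mathcal X_0$ differ by $O(\varepsilon)$ in norm. The same holds for $\mathcal Y$ and $\mathcal Y_0$.

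Canonical correlations are the singular values of the product of the two projections, so each of them changes by $O(\varepsilon)$. There are $O(m)$ singular values, $\psi$ is uniformly continuous, and $\varphi\ge\psi$. For any $\eta>0$ we can therefore fix $\varepsilon$, independently of the graph and of $S$, such that

$$\Phi_V(S)\ \ge\ \Psi-\eta m,\tag{3.4}$$

where $\Psi$ is the sum of $\psi$ over the canonical correlations of $\mathcal X_0$ and $\mathcal Y_0$.

*Rounding.* The spaces $\mathcal X_0$ and $\mathcal Y_0$ are spanned by original variables. Thus $\Psi$ is a sum of non-negative contributions from the mutually independent copies of $W$ and single variables. Let $\sigma$ assign each vertex to a class that contains at least half of its variables $x_i$, and let $p$ be the number in the other class.

If $p\le s$, the smaller part is replaced by spare variables only. The larger part is replaced by $y_1,\dots,y_{\ell-p}$, which include all $d$ owned variables. An edge for which this happens at both ends contributes $\alpha$ or $\beta$ to $\Psi$, just as it does to $\gamma(\sigma)$.

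If $p>s$, the spare variables $y_1,\dots,y_s$ lie in both $\mathcal X_0$ and $\mathcal Y_0$, and they contribute $s\psi(1)$. By (3.1), this is at least the contribution to $\gamma(\sigma)$ of all edges at that vertex.

It follows that $\Psi\ge\gamma(\sigma)$. Let $\sigma^*$ be a maximum cut, and suppose that $\Phi_V(S)$ is at most $1+\theta$ times the minimum. By (3.4),

$$\gamma(\sigma)-\eta m\ \le\ (1+\theta)\gamma(\sigma^*)\ \le\ \gamma(\sigma^*)+\theta\alpha m .$$

Since $\operatorname{cut}(\sigma^*)\ge m/2$, this gives

$$\operatorname{cut}(\sigma)\ \ge\ \Big(1-\frac{2(\theta\alpha+\eta)}{\alpha-\beta}\Big)\operatorname{cut}(\sigma^*).$$

Choose $\theta$ and $\eta$ so small that the fraction is at most $\theta_0$. Both $V$ and $\sigma$ are constructed in polynomial time, which proves b). ∎

In particular, the completion problem is tractable for Wilks' criterion, and hard even to approximate for Pillai's and the Lawley–Hotelling trace.

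### 3.2. CONCLUDING REMARK

Two neighbouring questions are not settled here.

The first concerns the best division into two non-empty classes when no variables are placed in advance. For the measures (2.9) it is found with $O(n^3)$ evaluations [15]. Our proof of hardness needs the sets $P$ and $Q$, and we do not know for which other measures this problem is hard.

The second concerns averages. For a submodular measure, the average of $\Phi_V(S)$ over the classes of size $k$ is concave in $k$, which is the analogue of [9, theorem 2.1]. This property alone admits more measures. By lemma 1.1, the Lawley–Hotelling trace equals $-\sum_{i\in S,\,j\notin S}v_{ij}u_{ij}$, so its average is a non-negative multiple of $k(n-k)$. We have no description of all measures with concave averages.
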